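# Sharp stability margins for linear positive switched systems on time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform exponential stability of a time-invariant linear system is the same property on all time scales with bounded graininess on which the system is positive. We determine how far this extends to arbitrary switching within a compact set of matrices $A$ with $A+cI\ge0$, on time scales with graininess at most $1/c$. For each such time scale we compute the supremum, over all dimensions, of the growth exponents compatible with a given continuous-time exponent. In dimension $n$, a continuous-time decay rate greater than $c(1-1/C_n)$, where $C_n=\inf_{z>1}(z-z^{1-n})/\log z$, gives stability on all these time scales. An explicit example shows that this is optimal for every $n$. Finally, we consider positivity of the coefficients of characteristic polynomials over the convex hull. The least diagonal shift that makes this a valid test of continuous-time stability is $c\,(1-e/n+O(n^{-2}\log n))$.

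## 1. Introduction

A positive system keeps the nonnegative orthant invariant. Calculus on time scales allows one equation $x^\Delta=Ax$ to describe such a system in continuous, discrete or mixed time. Bartosiewicz [1], building on [4], proved that a positive system on a time scale with bounded graininess is uniformly exponentially stable exactly when the characteristic polynomial of $A$ has positive coefficients. The time scale does not appear in this condition. Hence Euler steps, uniform or not, cannot destroy stability as long as they keep the system positive.

We ask how far this theorem extends when the matrix may switch within a compact set $\mathcal A$. Positivity then means that, for some $c>0$, all the matrices $A+cI$ are nonnegative and the graininess is at most $1/c$. In general a stability margin is now needed, and we give three sharp answers about its size.

First, for each time scale we find the exact margin that works in all dimensions. It vanishes if and only if the mean graininess is zero. Second, for each dimension $n$ we find the exact margin that works on all admissible time scales. This rests on the best constant $C_n$ comparing the joint spectral radius of nonnegative matrices with their continuous-time Lyapunov exponent. The constants are $1,\ 2,\ 2.524\ldots,\ 2.658\ldots$ and increase to $e$. Third, we show that the largest ratio of this Lyapunov exponent to the maximal spectral radius in the convex hull is $n/e+O(\log n)$. This determines asymptotically the margin that the coefficient test needs in continuous time.

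Euler steps that preserve stability under switching were estimated in [11], with bounds depending on the dimension. Discretization errors linear in the step, with constants depending on the set of matrices, were obtained in [6], and in [9] for the lower Lyapunov exponent.

Mason, Shorten and Angeli conjectured that Hurwitz stability of the convex hull suffices for stability of a continuous-time positive switched system. This is true for $n=2$ and false in general [7], already for $n=3$ [5]. Thus the ratio in our third result was known to exceed $1$ for $n\ge3$. The work of Blondel and Nesterov [2] implies that it is at most $n$. We are not aware of an earlier determination of its growth, of the constants $C_n$, or of the exact margin on a general time scale.

## 2. Preliminaries

The facts about time scales that we use are recalled in the Appendix; see also [3]. Throughout, $\mathbb T$ is a time scale with $\sup\mathbb T=+\infty$, graininess $\mu$, and $\bar\mu:=\sup\mu<+\infty$. Inequalities between matrices or vectors are entrywise. We write $r(M)$ for the spectral radius of $M$, $\chi_M$ for its characteristic polynomial, and $\mathbf 1$ for the vector of ones. If $M\ge0$, then $M_{ii}\le r(M)$, and $r$ is monotone on nonnegative matrices.

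For a continuous function $f$ on $[0,\bar\mu]$ define its *upper mean*
$$
\langle f\rangle_{\mathbb T}:=\inf\Big\{\alpha:\ \sup_{s\le t}\Big(\int_s^t f(\mu(\tau))\,\Delta\tau-\alpha(t-s)\Big)<+\infty\Big\},
$$
where $s,t\in\mathbb T$. It is monotone in $f$, and $\langle kf+a\rangle_{\mathbb T}=k\langle f\rangle_{\mathbb T}+a$ for $k>0$. Hence it is continuous under uniform convergence. For $f(h)=h$ we call it the *mean graininess*.

A *family* is a nonempty compact set of real square matrices of one size. For a family $\mathcal A$ consider the system
$$
x^\Delta(t)=A(t)x(t),\qquad A(t)\in\mathcal A, \tag{1}
$$
with piecewise constant $A(\cdot)$. Its transition matrices are the products
$$
\Phi(t,s)=e_{A_k}(s_k,s_{k-1})\cdots e_{A_1}(s_1,s_0),
$$
where $A_j\in\mathcal A$ and $s=s_0\le\dots\le s_k=t$ belong to $\mathbb T$.

**Definition 2.1.** The *exponent* $\lambda_{\mathbb T}(\mathcal A)$ is the infimum of those $\alpha$ for which there is $K$ such that $\|\Phi(t,s)\|\le Ke^{\alpha(t-s)}$ for all transition matrices. The family is *uniformly exponentially stable on $\mathbb T$* if $\lambda_{\mathbb T}(\mathcal A)<0$.

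We abbreviate $\lambda_{\mathbb R}$ to $\lambda$. Clearly $\lambda(k\mathcal A+aI)=k\lambda(\mathcal A)+a$ for $k>0$. The *joint spectral radius* of a family $\mathcal M$ is
$$
\rho(\mathcal M):=\lim_{N\to\infty}\ \max_{M_j\in\mathcal M}\|M_N\cdots M_1\|^{1/N}.
$$
Thus $\lambda_{h\mathbb Z}(\mathcal A)=h^{-1}\log\rho(I+h\mathcal A)$.

**Theorem 2.2** ([12]). *If $\beta>\rho(\mathcal M)$, then there is an operator norm $|\cdot|$ such that $|M|\le\beta$ for all $M\in\mathcal M$.*

Apply this to $I+h\mathcal M$ and use $e^{tM}=e^{-t/h}e^{(t/h)(I+hM)}$. This gives the known estimate
$$
\lambda(\mathcal M)\le\frac{\rho(I+h\mathcal M)-1}{h},\qquad h>0. \tag{2}
$$

The next statement is a form of Coppel's inequality on time scales (compare [13]). Its proof is in the Appendix.

**Proposition 2.3.** *Let $c>0$ and $c\bar\mu\le1$, and let $f$ be continuous on $[0,1/c]$. Suppose that, in some operator norm, $|I+hA|\le e^{hf(h)}$ for all $A\in\mathcal A$ and $0<h\le1/c$. Then $\lambda_{\mathbb T}(\mathcal A)\le\langle f\rangle_{\mathbb T}$.*

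## 3. Positive switched systems on time scales

**Definition 3.1.** Let $c>0$. A family $\mathcal A$ is *$c$-positive* if $A+cI\ge0$ for every $A\in\mathcal A$.

The system $x^\Delta=Ax$ is positive if and only if $A$ has nonnegative off-diagonal entries and $I+\bar\mu A\ge0$ [1, 4]. So (1) is positive for all switching signals if and only if $\mathcal A$ is $c$-positive for some $c$ with $c\bar\mu\le1$. From now on $c>0$ is fixed.

The following is the result whose limits we study.

**Theorem 3.2** ([1]). *Let $A+cI\ge0$ and $c\bar\mu\le1$. Then $x^\Delta=Ax$ is uniformly exponentially stable on $\mathbb T$ if and only if every coefficient of $\chi_A$ is positive.*

We shall need a standard monotone norm (compare [6, 10]).

**Proposition 3.3.** *Let $\mathcal U$ be a family of nonnegative matrices with $\lambda(\mathcal U)<1$. There is an operator norm such that $|e^{tU}|\le e^t$ for $U\in\mathcal U$, $t\ge0$, and such that $|P|\le|Q|$ whenever $0\le P\le Q$.*

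*Proof.* Let $\operatorname{abs}x$ be the vector of absolute values of the coordinates of $x$. Put
$$|x|:=\sup e^{-t}\|\Phi(t,0)\operatorname{abs}x\|,$$
where the supremum is over $t\ge0$ and all continuous-time transition matrices of $\mathcal U$. These matrices are nonnegative, so this is a norm that is monotone in $\operatorname{abs}x$. This gives the second property. The first follows by concatenating switching signals. ∎

## 4. Stability on a given time scale

For $a\ge0$ and $b>0$ let
$$
G(a,b):=\max_{0\le q\le1}e^q\big((1-q)a+b\big)=
\begin{cases}ae^{b/a},& b\le a,\\ eb,& b\ge a.\end{cases} \tag{3}
$$
The second equality holds because the derivative in $q$ is $e^q(b-qa)$. For $\omega>-c$ put
$$
g_\omega(0):=\omega,\qquad g_\omega(h):=\frac1h\log G\big(1-ch,\,(c+\omega)h\big)\quad\text{for }0<h\le1/c .
$$
This function is jointly continuous in $(\omega,h)$ and strictly increasing in $\omega$.

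**Theorem 4.1.** *Let $c\bar\mu\le1$ and $\omega>-c$. Then*
$$
\sup\{\lambda_{\mathbb T}(\mathcal A):\ \mathcal A\text{ is $c$-positive},\ \lambda(\mathcal A)\le\omega\}=\langle g_\omega\rangle_{\mathbb T},
$$
*where the supremum is taken over families of all dimensions.*

*Proof.* Write $A=(c+\omega)U-cI$. The families in question correspond to families $\mathcal U$ of nonnegative matrices with $\lambda(\mathcal U)\le1$. Moreover
$$
I+hA=aI+bU,\qquad\text{where } a=a(h):=1-ch,\quad b=b(h):=(c+\omega)h.
$$

*Upper bound.* By continuity in $\omega$ we may assume that $\lambda(\mathcal U)<1$. If $b\le a$, then $0\le aI+bU\le ae^{(b/a)U}$. If $b\ge a$, then $0\le aI+bU\le be^U$. In the norm of Proposition 3.3, both cases give $|I+hA|\le G(a,b)$. Now apply Proposition 2.3.

*Lower bound.* Let
$$
v=\begin{pmatrix}1\\0\end{pmatrix},\qquad J=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad f_q=e^q\,(1-q,\ 1)\quad(0\le q\le1).
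$$
Fix $d\ge1$ and work in $(\mathbb R^2)^{\otimes d}$. Let $J_k$ act as $J$ on the $k$th factor and as the identity on the others. Put $V=v^{\otimes d}$. For $\mathbf q\in[0,1]^d$ put $f_{\mathbf q}=f_{q_1}\otimes\dots\otimes f_{q_d}$, and let $R_{\mathbf q}=Vf_{\mathbf q}$, a matrix of rank one. Define
$$
\mathcal U=\{I,J_1,\dots,J_d\}\cup\{R_{\mathbf q}:\mathbf q\in[0,1]^d\}.
$$

We first check that $\lambda(\mathcal U)=1$. For $x\ge0$ let $p(x)=\max_{\mathbf q}f_{\mathbf q}x$. This function is sublinear and $p(V)=1$. It is comparable to $\|x\|$ on the orthant, because $f_{\mathbf 0}=\mathbf 1^T$. For $t\ge0$ we have
$$
f_qe^{tJ}=e^q(1-q+t,\ 1)\le e^tf_{\max\{q-t,0\}}.
$$
This is an equality for $t\le q$, and for $t>q$ it follows from $1+t-q\le e^{t-q}$. Hence $p(e^{tJ_k}x)\le e^tp(x)$. Also $p(R_{\mathbf q}x)=f_{\mathbf q}x\le p(x)$, so the exponential series gives $p(e^{tR_{\mathbf q}}x)\le e^tp(x)$. Since $I\in\mathcal U$, we get $\lambda(\mathcal U)=1$.

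Now fix $0<\varepsilon<1/c$ and $s<t$ in $\mathbb T$, and start from $x(s)=V$. Call the step from $\tau$ to $\sigma(\tau)$ *long* if $\mu(\tau)\ge\varepsilon$. Group the long steps in $[s,t]$ into consecutive blocks of $d+1$, with at most $d$ steps left over. On the $k$th step of a block use $U=J_k$, for $k\le d$. On its last step use a matrix $R_{\mathbf q}$ chosen below. At all other times use $U=I$, which only multiplies the state by a positive number.

Let $(a_k,b_k)$ be the coefficients of the $k$th step of a block. The first $d$ steps map $V$ to $\bigotimes_{k\le d}(a_k,b_k)^T$. Choose $q_k$ to attain the maximum in (3) for $(a_k,b_k)$. Then the $d+1$ steps map $V$ to a vector not smaller than
$$
b_{d+1}\prod_{k=1}^dG(a_k,b_k)\,V\ \ge\ \kappa\prod_{k=1}^{d+1}G(a_k,b_k)\,V,
\qquad \kappa:=\min_{\varepsilon\le h\le1/c}\frac{b(h)}{G(a(h),b(h))}.
$$
The number $\kappa\in(0,1)$ does not depend on $d$. A left-over long step multiplies the state by $a+b\ge\kappa G(a,b)$.

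An interval without long steps multiplies the state by $\exp\int\xi(\mu(\tau))\Delta\tau$, where $\xi(h)=h^{-1}\log(1+\omega h)$ and $\xi(0)=\omega$. Let $\eta(\varepsilon)=\max_{[0,\varepsilon]}|g_\omega-\xi|$. It tends to $0$ with $\varepsilon$.

There are at most $(t-s)/(\varepsilon(d+1))$ blocks, and all the factors are nonnegative matrices. Therefore
$$
x(t)\ge\kappa^{\,d+\frac{t-s}{\varepsilon(d+1)}}\exp\Big(\int_s^tg_\omega(\mu(\tau))\,\Delta\tau-\eta(\varepsilon)(t-s)\Big)V.
$$
As $s$ and $t$ were arbitrary, the family $\mathcal A=(c+\omega)\mathcal U-cI$ satisfies
$$
\lambda_{\mathbb T}(\mathcal A)\ge\langle g_\omega\rangle_{\mathbb T}-\eta(\varepsilon)+\frac{\log\kappa}{\varepsilon(d+1)}.
$$
Let $d\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 4.2.** *Let $c\bar\mu\le1$ and $\omega>-c$. The following conditions are equivalent:*

*(i) every $c$-positive family with $\lambda(\mathcal A)<\omega$, of any dimension, is uniformly exponentially stable on $\mathbb T$;*

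*(ii) $\langle g_\omega\rangle_{\mathbb T}\le0$.*

*In particular, uniform exponential stability passes from $\mathbb R$ to $\mathbb T$ for all $c$-positive families if and only if the mean graininess of $\mathbb T$ is zero.*

*Proof.* The function $\omega\mapsto\langle g_\omega\rangle_{\mathbb T}$ is continuous and strictly increasing, so the equivalence follows from Theorem 4.1.

Now take $\omega=0$ and put $y=ch$. Then $hg_0(h)$ equals $\log(1-y)+y/(1-y)$ for $y\le1/2$, and $\log(ey)$ for $y\ge1/2$. Thus $g_0(h)/h$ is positive and continuous on $(0,1/c]$, and tends to $c^2/2$ at $0$. So $g_0(h)$ lies between two positive multiples of $h$, which gives the last assertion. ∎

**Example 4.3.** For $\mathbb T=h\mathbb Z$, condition (ii) reads
$$
\omega\le\begin{cases}-c-\dfrac{1-ch}{h}\log(1-ch),& 0<ch\le1-1/e,\\[2mm] -c+\dfrac1{eh},& 1-1/e\le ch\le1.\end{cases}
$$
So the required decay rate is asymptotic to $c^2h/2$ for small $h$, and equals $c(1-1/e)$ for $h=1/c$.

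For the mixed time scale $\bigcup_{k\in\mathbb Z}[2k,2k+1]$ and $c=1$, the condition is $1+\omega+\log(1+\omega)\le0$, that is, $\omega\le-0.4328\ldots$

## 5. Stability in a given dimension

The families constructed above have unbounded dimension. We now fix the dimension $n$ and put
$$
C_n:=\inf_{z>1}\frac{z-z^{1-n}}{\log z}=\inf_{\ell>0}\frac{e^\ell(1-e^{-n\ell})}{\ell}.
$$
Then $C_1=1$, $C_2=2$, and the sequence is nondecreasing. Taking $\ell=1$ gives $C_n<e$. Treating $\ell\le n^{-1/2}$ and $\ell\ge n^{-1/2}$ separately gives $C_n\ge\min\{\sqrt n,e\}(1-e^{-\sqrt n})$. Hence $C_n\to e$.

**Theorem 5.1.** *Every family $\mathcal M$ of nonnegative $n\times n$ matrices satisfies $\rho(\mathcal M)\le C_n\lambda(\mathcal M)$.*

*Proof.* Note that $\lambda(\mathcal M)\ge0$. Take $\Lambda>\lambda(\mathcal M)$ and $z>1$, and put $t=\Lambda^{-1}\log z$. For $M_1,\dots,M_N\in\mathcal M$ define
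$$x_0=\mathbf 1,\qquad x_k=(I+tM_k)x_{k-1}.$$
Since $I+tM_k\le e^{tM_k}$, we have $x_N\le Kz^N\mathbf 1$, with $K$ independent of $N$ and of the chosen matrices.

Let $\Pi_k$ be the product of the coordinates of $x_k$, and let $q_k=\Pi_{k-1}/\Pi_k$. Each ratio $(x_{k-1})_i/(x_k)_i$ lies in $(0,1]$, so it is at least the product $q_k$ of all these ratios. Hence
$$
tM_kx_{k-1}=x_k-x_{k-1}\le(1-q_k)x_k. \tag{4}
$$
The inequality of arithmetic and geometric means gives
$$\Big(\prod_k(1-q_k)\Big)^{1/N}+\Big(\prod_k q_k\Big)^{1/N}\le1.$$
Also $\prod_k q_k=1/\Pi_N\ge K^{-n}z^{-nN}$. Iterating (4) we obtain
$$
t^NM_N\cdots M_1\mathbf 1\le\prod_{k=1}^N(1-q_k)\,x_N\le Kz^N\big(1-K^{-n/N}z^{-n}\big)^N\mathbf 1 .
$$
Thus $t\rho(\mathcal M)\le z-z^{1-n}$, that is, $\rho(\mathcal M)\le\Lambda(z-z^{1-n})/\log z$. Take the infimum over $z$ and $\Lambda$. ∎

Index the coordinates modulo $n$. Let $E_i$ be the matrix whose only nonzero entry is $1$ in position $(i,i-1)$, and let $\mathcal E_n=\{E_1,\dots,E_n\}$. In continuous time, mode $i$ is $\dot x_i=x_{i-1}$ with the other coordinates frozen. This family attains equality in Theorem 5.1.

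**Theorem 5.2.** *For every $n\ge1$, $\rho(\mathcal E_n)=1$ and $\lambda(\mathcal E_n)=1/C_n$.*

*Proof.* We have $\|E_i\|=1$, and $E_n\cdots E_1$ is a nonzero idempotent. So $\rho(\mathcal E_n)=1$, and Theorem 5.1 gives $\lambda(\mathcal E_n)\ge1/C_n$. The case $n=1$ is trivial. Let $n\ge2$, so that $C:=C_n\ge2$.

Put $L_k(t)=e^{tE_k}=I+tE_k$. For a positive multiple $N$ of $n$ and $\mathbf t\in[0,\infty)^N$ define
$$
W(\mathbf t)=L_N(t_N)\cdots L_1(t_1),\qquad \psi(\mathbf t)=C\log r(W(\mathbf t))-\sum_{k=1}^Nt_k .
$$
It is enough to prove that $\psi\le0$ for all $N$. Indeed, after inserting zero durations, every transition matrix $W$ over a time $T$ has the above form with $\sum t_k=T$. All entries of $Q=L_{2n}(1)\cdots L_1(1)$ are at least $1$. So $\psi\le0$ gives
$$W_{ij}\le(QW)_{jj}\le r(QW)\le e^{(T+2n)/C},$$
and hence $\lambda(\mathcal E_n)\le1/C$.

Suppose that $\psi$ takes a positive value, and choose the least $N$ for which it does. Since $1\le r(W(\mathbf t))\le\prod(1+t_k)$, the function $\psi$ is continuous and tends to $-\infty$ at infinity. Let $\mathbf t$ be a point where it is maximal. A cyclic shift of $\mathbf t$ does not change $\psi$, since it amounts to permuting the factors cyclically and relabelling the coordinates.

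*Step 1. All $t_k$ are positive.* Otherwise we may assume that $t_n=0$. If $N=n$, then $W(\mathbf t)$ is unipotent and $\psi(\mathbf t)\le0$. So $N\ge2n$.

For $j\not\equiv i-1$ we have $E_iE_j=0$, and therefore
$$
L_i(s)L_j(t)\le L_j(t)L_i(s),\qquad s,t\ge0 .
$$
Thus, if $n\le k<N$ and $t_k=0$, the factor $L_{k+1}(t_{k+1})$ can be moved to the right until it merges with $L_{k+1-n}(t_{k+1-n})$. This replaces $(t_{k+1-n},t_{k+1})$ by $(t_{k+1-n}+t_{k+1},0)$ and does not decrease $\psi$.

Doing so for $k=n,\dots,2n-2$, we reach $t_n=\dots=t_{2n-1}=0$. Deleting these $n$ entries contradicts the minimality of $N$.

*Step 2. Change of variables.* By Step 1 the matrix $W(\mathbf t)\ge\sum t_kE_k$ is irreducible. So it has an eigenvector $x_0$ with positive coordinates and eigenvalue $Z=r(W(\mathbf t))$. Extend $t_k$ periodically and define $x_k$, $k\in\mathbb Z$, by $x_k=L_k(t_k)x_{k-1}$. Let $y_k>0$ be the $k$th coordinate of $x_k$. Only this coordinate changes at step $k$, so
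$$
y_k=y_{k-n}+t_ky_{k-1},\qquad y_{k+N}=Zy_k. \tag{5}
$$
The sequence $\ell_k=\log(y_k/y_{k-1})$ is $N$-periodic. With $s_k:=\exp(-\ell_{k-1}-\dots-\ell_{k-n+1})$ we have
$$
t_k=e^{\ell_k}-s_k,\qquad \log Z=\sum_{k=1}^N\ell_k. \tag{6}
$$

Conversely, every nearby $N$-periodic sequence $\ell$ defines positive durations and a number $Z$ by (6). It also defines a positive solution $y$ of (5). The vector $(y_{1-n},\dots,y_0)^T$ is then a positive eigenvector of the corresponding matrix $W$ with eigenvalue $Z$, so $Z=r(W)$. Consequently our $\ell$ is an unconstrained local maximum in $\mathbb R^N$ of
$$
H(\ell)=\sum_{k=1}^N\big(C\ell_k-e^{\ell_k}+s_k\big),
$$
and $H(\ell)=\psi(\mathbf t)>0$.

*Step 3. Contradiction.* Put $S_k=s_{k+1}+\dots+s_{k+n-1}$. As $N\ge n$, the variable $\ell_k$ occurs once in each of these $n-1$ terms and in no other $s_j$ of a period. At a local maximum,
$$
\frac{\partial H}{\partial\ell_k}=C-e^{\ell_k}-S_k=0,\qquad \frac{\partial^2H}{\partial\ell_k^2}=-e^{\ell_k}+S_k\le0 .
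$$
Hence $e^{\ell_k}\ge C/2\ge1$, so all $\ell_k$ are nonnegative. By convexity,
$$s_k\le\frac1{n-1}\sum_{j=1}^{n-1}e^{-(n-1)\ell_{k-j}}.$$
Summing over a period and using the definition of $C=C_n$, we get
$$
H(\ell)\le\sum_{k=1}^N\big(C\ell_k-e^{\ell_k}+e^{-(n-1)\ell_k}\big)\le0 .
$$
This contradicts $H(\ell)>0$. ∎

**Corollary 5.3.** *Let $n\ge1$ and $\delta\ge0$. The following conditions are equivalent:*

*(i) every $c$-positive family of $n\times n$ matrices with $\lambda(\mathcal A)<-\delta$ is uniformly exponentially stable on every time scale with $c\bar\mu\le1$;*

*(ii) $\delta\ge c(1-1/C_n)$.*

*Proof.* Necessity of (ii). The family $\mathcal A=c(\mathcal E_n-I)$ is $c$-positive. By Theorem 5.2, $\lambda(\mathcal A)=-c(1-1/C_n)$, while its exponent on $c^{-1}\mathbb Z$ is $c\log\rho(\mathcal E_n)=0$.

Sufficiency. If $\lambda(\mathcal A)<-c(1-1/C_n)$, then $\rho(\mathcal A+cI)<c$ by Theorem 5.1. By Theorem 2.2 there are $\alpha>0$ and an operator norm with $|A+cI|\le c-\alpha$ on $\mathcal A$. For $0<h\le1/c$ we get
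$$|I+hA|\le(1-ch)+h(c-\alpha)\le e^{-\alpha h}.$$
Proposition 2.3 gives $\lambda_{\mathbb T}(\mathcal A)\le-\alpha$. ∎

**Remark 5.4.** For one matrix, Theorem 3.2 says that $\delta=0$ suffices. With switching, the optimal margin is already $c/2$ in the plane. In every dimension it is less than $c(1-1/e)$.

## 6. The coefficient test

We return to the condition of Theorem 3.2 and impose it on the whole convex hull $\operatorname{co}\mathcal A$. For a family $\mathcal M$ of nonnegative matrices let
$$\bar r(\mathcal M)=\max\{r(M):M\in\operatorname{co}\mathcal M\}.$$
Let $F_n$ be the least constant such that $\lambda(\mathcal M)\le F_n\bar r(\mathcal M)$ for all such families of $n\times n$ matrices.

**Theorem 6.1.** *The constant $F_n$ is finite and $F_n\ge n/C_n>n/e$ for every $n$. Moreover,*
$$F_n=\frac ne+O(\log n)\qquad\text{as }n\to\infty.$$

*Proof. Lower bound.* A convex combination $\sum p_iE_i$ has spectral radius $(p_1\cdots p_n)^{1/n}$. So $\bar r(\mathcal E_n)=1/n$, and Theorem 5.2 gives $F_n\ge n/C_n$.

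*Upper bound.* Bordering matrices with zeros shows that $F_n$ is nondecreasing, so we may take $n$ large. By scaling, it suffices to bound $\lambda(\mathcal M)$ when $\bar r(\mathcal M)\le1$. Put
$$
h=n^{-2},\qquad m=\lceil20n\log n\rceil,\qquad\theta=mh,\qquad\Lambda=\frac{n/e+7\log n}{1-\theta},
$$
with $n$ so large that $\theta\le1/2$.

Fix $M_1,M_2,\ldots\in\mathcal M$ and let $P_k=I+hM_k$. A *walk* on an integer interval $[a,b]$ is a sequence $w_a,\dots,w_b$ in $\{1,\dots,n\}$. Its *weight* is $\prod_{k=a+1}^b(P_k)_{w_kw_{k-1}}$. It is *closed at $i$* if $w_a=w_b=i$.

For such an interval put $T=h(b-a)$ and $S=h(M_{a+1}+\dots+M_b)$. Then $r(S)\le T$, so
$$
(S^k)_{ii}\le T^k\qquad(k\ge0). \tag{7}
$$
Also $P_b\cdots P_{a+1}\le\sum_{k\ge0}S^k$ when $T<1$. Hence, if $b-a\le m$, the walks closed at $i$ have total weight at most $1/(1-\theta)$.

*Step 1. Almost simple walks.* Let $b-a\ge m$. Call a closed walk *almost simple* if any two visits to one vertex during $[a,b-1]$ are fewer than $m$ steps apart. We claim that the almost simple walks closed at $i$ have total weight at most
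$$
\beta(T):=n\max\{1,\,T/(1-\theta)\}^n.
$$
For $b-a=m$ this follows from the preceding bound.

For $b-a>m$ we use the last-exit decomposition familiar from loop-erased walks [8]. Put $a_0=a$. Given $a_j<b$, let $a_{j+1}-1$ be the last time in $[a,b-1]$ at which the walk visits $v_j:=w_{a_j}$. The process ends with $a_k=b$ and $v_k=i$.

The vertices $v_0,\dots,v_{k-1}$ are distinct, so $k\le n$. Since $a_1\le a+m<b$, we have $k\ge2$. Thus $v_{j+1}\ne v_j$ for all $j<k$, and the step ending at time $a_{j+1}$ has weight $h(M_{a_{j+1}})_{v_{j+1}v_j}$.

The piece on $[a_j,a_{j+1}-1]$ is closed at $v_j$ and has fewer than $m$ steps. Sum first over these $k$ pieces, and then over the times $a_j$ and the vertices $v_j$. By (7), the total weight is at most
$$
\sum_{k=2}^n(1-\theta)^{-k}(S^k)_{ii}\le\beta(T),
$$
as claimed.

Next we check that
$$
\beta(T)\le n^{-6}e^{\Lambda T}\qquad\text{for }T\ge\theta. \tag{8}
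$$
If $T\le1-\theta$, then $\beta(T)=n$ and $\Lambda T\ge n\theta/e\ge7\log n$. If $u:=T/(1-\theta)\ge1$, then
$$\Lambda T=u(n/e+7\log n)\ge n\log u+7\log n,$$
because $\log u\le u/e$. This proves (8).

*Step 2. Removing a closed walk.* Let $u_N$ be the maximum of $\mathbf 1^TP_N\cdots P_1\mathbf 1$ over all choices of the matrices. The maximized expression is the total weight of the walks on $[0,N]$.

Let $N\ge nm$. In any such walk two of the vertices $w_0,w_m,\dots,w_{nm}$ coincide. Take the least $b$ for which $w_a=w_b$ for some $a\le b-m$. Then $b\le nm$, and the part of the walk on $[a,b]$ is almost simple. Deleting this part leaves a walk for the sequence of matrices with $M_{a+1},\dots,M_b$ deleted. Hence
$$
u_N\le\sum_{\substack{0\le a<b\le nm\\ b-a\ge m}}\beta\big(h(b-a)\big)\,u_{N-(b-a)} .
$$
The sum has at most $(nm)^2\le n^6$ terms. By (8) and induction, $u_N\le Ke^{\Lambda hN}$ with $K=\max_{j<nm}u_j$. So $\rho(I+h\mathcal M)\le e^{\Lambda h}$, and (2) gives
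$$
\lambda(\mathcal M)\le\frac{e^{\Lambda h}-1}{h}=\Lambda+O(1)=\frac ne+O(\log n).\qquad∎
$$

**Corollary 6.2.** *Let $n\ge1$ and $0\le\delta<c$. The following conditions are equivalent:*

*(i) a $c$-positive family $\mathcal A$ of $n\times n$ matrices is uniformly exponentially stable on $\mathbb R$ whenever all coefficients of $\chi_{A+\delta I}$ are positive for every $A\in\operatorname{co}\mathcal A$;*

*(ii) $\delta\ge c(1-1/F_n)$.*

*As $n\to\infty$, this threshold equals $c\,(1-e/n+O(n^{-2}\log n))$.*

*Proof.* Put $\mathcal M=\mathcal A+cI$. By Theorem 3.2 for $\mathbb T=\mathbb R$, the Perron–Frobenius theorem and compactness, the condition on the coefficients means that $\bar r(\mathcal M)<c-\delta$. Stability means that $\lambda(\mathcal M)<c$.

If $F_n(c-\delta)\le c$, the first inequality implies the second. Otherwise the definition of $F_n$ and scaling give a family with $\lambda(\mathcal M)=c$ and $\bar r(\mathcal M)<c-\delta$. The last assertion follows from Theorem 6.1. ∎

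**Example 6.3.** Let $n=3$ and $\mathcal A=\mathcal E_3-\frac38I$. Every matrix in the convex hull has characteristic polynomial $(z+\frac38)^3-p_1p_2p_3$ with $p_1p_2p_3\le\frac1{27}$. So all the coefficients are positive.

Run the modes $1,2,3$ cyclically, each for time $7/4$. Without the diagonal term, the state $(1,2,4)$ becomes $(8,2,4)$, then $(8,16,4)$, then $(8,16,32)$. The growth rate is therefore $\frac47\log2-\frac38>0$. A counterexample with only two $3\times3$ matrices was found earlier in [5].

**Remark 6.4.** Blondel and Nesterov [2] showed that the joint spectral radius of a set of nonnegative matrices with independently chosen rows is the largest spectral radius in the set. A matrix whose $i$th row comes from $M_i\in\mathcal M$ is at most $M_1+\dots+M_n$. Hence $\rho(\mathcal M)\le n\bar r(\mathcal M)$, and $\mathcal E_n$ gives equality. On $c^{-1}\mathbb Z$ the threshold in Corollary 6.2 is therefore exactly $c(1-1/n)$. So the admissible value of $c-\delta$ is asymptotically $e$ times larger in continuous time.

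## 7. Conclusion

We have measured how far the stability theorem for time-invariant positive systems on time scales can be carried over to switched systems. For all dimensions at once, stability passes from continuous time without a margin exactly when the mean graininess is zero. The optimal margin was found for each time scale over all dimensions, and for each dimension over all admissible time scales. The shift needed by the coefficient test in continuous time was found asymptotically.

Two questions remain. One is the optimal margin when both the dimension and a general time scale are fixed. The other is the true order of $F_n-n/e$.

## Appendix

**Calculus on time scales.** A time scale $\mathbb T$ is a nonempty closed subset of $\mathbb R$. Its forward jump is $\sigma(t)=\inf\{s\in\mathbb T:s>t\}$, and its graininess is $\mu(t)=\sigma(t)-t$. If $\mu(t)>0$, then
$$x^\Delta(t)=\frac{x(\sigma(t))-x(t)}{\mu(t)},\qquad \int_t^{\sigma(t)}\varphi(\tau)\,\Delta\tau=\mu(t)\varphi(t).$$
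If $\mu(t)=0$, then $x^\Delta(t)$ is the derivative taken along $\mathbb T$. The function $f\circ\mu$ is delta integrable for every continuous $f$.

The matrix $e_A(t,s)$, $t\ge s$, solves $X^\Delta=AX$, $X(s)=I$. It satisfies $e_A(\sigma(t),t)=I+\mu(t)A$ and $|e_A(t,s)|\le e^{|A|(t-s)}$. For a scalar $\omega$ with $1+\omega\mu>0$ we have $e_\omega(t,s)=\exp\int_s^t\xi(\mu(\tau))\Delta\tau$, with $\xi$ as in Section 4. See [3].

*Proof of Proposition 2.3.* It suffices to show that $|e_A(t,s)|\le\exp\int_s^tf(\mu(\tau))\Delta\tau$ for every $A\in\mathcal A$.

For $0<\varepsilon<1/c$ choose points $s=t_0<\dots<t_k=t$ of $\mathbb T$ such that, for each $j$, either $t_{j+1}=\sigma(t_j)$ or $h_j:=t_{j+1}-t_j\le\varepsilon$. To obtain them, always move to the farthest point of $\mathbb T\cap[s,t]$ within distance $\varepsilon$ to the right, or to $\sigma(t_j)$ if there is none.

On a step of the first kind, $e_A(t_{j+1},t_j)=I+h_jA$ and the integral equals $h_jf(h_j)$.

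On a step of the second kind, the integral equation for $e_A$ gives $e_A(t_{j+1},t_j)=I+h_jA+O(h_j^2)$. There $\mu\le\varepsilon$ on $[t_j,t_{j+1})\cap\mathbb T$, so the integral equals $h_j(f(h_j)+o(1))$, uniformly as $\varepsilon\to0$.

Multiplying over all steps gives
$$
|e_A(t,s)|\le\exp\Big(\int_s^tf(\mu(\tau))\,\Delta\tau+o(1)(t-s)\Big).
$$
Let $\varepsilon\to0$. ∎

## References

[1] Z. Bartosiewicz, Stability and stabilization of linear positive systems on time scales, arXiv:1903.03849 (2019).

[2] V. D. Blondel, Yu. Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, SIAM J. Matrix Anal. Appl. 31 (2009) 865–876.

[3] M. Bohner, A. Peterson, Dynamic Equations on Time Scales, Birkhäuser, Boston, 2001.

[4] T. S. Doan, A. Kalauch, S. Siegmund, F. R. Wirth, Stability radii for positive linear time-invariant systems on time scales, Systems Control Lett. 59 (2010) 173–179.

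[5] L. Fainshil, M. Margaliot, P. Chigansky, On the stability of positive linear switched systems under arbitrary switching laws, IEEE Trans. Automat. Control 54 (2009) 897–899.

[6] N. Guglielmi, L. Laglia, V. Protasov, Polytope Lyapunov functions for stable and for stabilizable LSS, arXiv:1406.5927 (2014).

[7] L. Gurvits, R. Shorten, O. Mason, On the stability of switched positive linear systems, IEEE Trans. Automat. Control 52 (2007) 1099–1103.

[8] G. F. Lawler, V. Limic, Random Walk: A Modern Introduction, Cambridge University Press, 2010.

[9] F. P. Maiale, Euler discretizations, invariant faces and brackets for lower exponents of positive switched systems, arXiv:2611.00901 (2026).

[10] O. Mason, F. Wirth, Extremal norms for positive linear inclusions, arXiv:1306.3814 (2013).

[11] V. Yu. Protasov, R. M. Jungers, Stability of linear switching systems and Markov–Bernstein inequalities for exponents, arXiv:1407.3927 (2014).

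[12] G.-C. Rota, G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960) 379–381.

[13] G. Russo, F. Wirth, Matrix measures, stability and contraction theory for dynamical systems on time scales, arXiv:2007.08879 (2020).
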